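# On sharp variance bounds for spherical Monte Carlo simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical Monte Carlo methods estimate a multivariate normal probability by averaging over a randomly rotated finite set $V\subset S^{d-1}$. For a region $\mathcal A$ made of $N$ pieces smaller than the minimal distance of $V$, Teng, Kang and Fuh bounded the variance by $N\sigma(\mathcal A)/|V|-\sigma^2(\mathcal A)$. This paper sharpens that bound for every $d\ge3$, with no regularity assumption on the region. First, the best factor that can replace $N$ is $(\Delta_{d-1}+o(1))N$, where $\Delta_{d-1}$ is the sphere packing density of $\mathbb R^{d-1}$. Second, for sets of maximal cardinality the bound improves by a power of $N$. For well-separated spherical designs, the worst-case variance has exact order $\min\{N^{2/d},|V|^{1/(d-1)}\}\sigma(\mathcal A)/|V|$. A bound with explicit constants is given for high dimensions.

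*Keywords:* spherical Monte Carlo, variance bound, sphere packing, spherical design, spherical harmonics.

## 1. Introduction

Multivariate normal probabilities are needed in probit models, risk measurement and multiple comparisons, cf. Genz and Bretz (2009). In polar coordinates such a probability is an integral over the unit sphere, which can be estimated without bias by rotating a fixed point set at random, cf. Deák (1980) and Monahan and Genz (1997). The quality of the estimate depends on the point set.

Teng, Kang and Fuh (2013) based their choice on a variance bound, recalled in (2) below. It involves only the number of points, the measure of the region, and the number $N$ of small pieces into which the region can be cut. It led them to recommend sets of maximal cardinality for a given minimal distance. However, for $d\ge3$ and a fixed region, their bound does not tend to zero as the number of points grows.

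The variance has since been expressed exactly in spherical harmonics, cf. Pilleboue et al. (2015) and Kazhdan et al. (2015). Petrovic, Bardenet and Desolneux (2026) analyse it for orthonormal bases. Rates are known for smooth integrands, cf. Brauchart et al. (2014), and for caps, cf. Brauchart, Grabner and Kusner (2019). For point processes and functions of bounded variation, see Antezana et al. (2026). These rates rely on decay of the spectrum of the integrand, which is not available uniformly over measurable regions. We know of no earlier improvement of (2) in its original generality.

This paper has two aspects. First, we keep the hypotheses of (2) and find the optimal constant in it, which turns out to be a sphere packing density. Next, we lower the power of $N$ for well-distributed sets. For well-separated designs the power drops from $1$ to $2/d$, and we show that this is optimal.

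Both aspects rest on one estimate: for every separated set, the high degrees contribute at most a factor of order $N^{2/d}$. Its proof combines the projection theorem of Sogge (1986) with a one-dimensional inequality along the orbits of plane rotations. Studying distance distributions through spherical averages of Fourier transforms goes back to Mattila (1987); see Iosevich and Rudnev (2007) for well-distributed sets. Our localization on the Lie algebra is an elementary form of a device used by Nelson and Venkatesh (2021). The lower bound adapts Knapp's example from restriction theory.

§2 states the variance bounds. §3 links them to sphere packings and treats high dimensions, and §4 concludes. The longer proofs are in the appendices.

## 2. The spherical Monte Carlo method

We set up the problem in §2.1, treat the spherical integral in §2.2, and return to normal probabilities in §2.3.

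### 2.1. Problem formulation

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $T$ be uniform on $O(d)$. For a finite set $V\subset S^{d-1}$ with at least two points, define
$$
g^V_f(T)=\frac1{|V|}\sum_{v\in V}f(Tv). \tag{1}
$$
This is an unbiased estimator of $\int f\,d\sigma$. We write $g^V_{\mathcal A}$ when $f=I_{\mathcal A}$.

Let $\delta=d_{\min}(V)$ be the least Euclidean distance between two points of $V$. Call $\mathcal A\subset S^{d-1}$ an *$N$-region* if it is a union of at most $N$ Borel sets of diameter less than $\delta$. Theorem 2.2.1 of Teng, Kang and Fuh (2013) states that every $N$-region satisfies
$$
\operatorname{Var}(g^V_{\mathcal A})\le \frac{N}{|V|}\sigma(\mathcal A)-\sigma^2(\mathcal A). \tag{2}
$$
For $d=2$, equality holds for a regular $N$-gon and short equal arcs about its vertices. From now on $d\ge3$, and $C,c$ denote positive constants depending only on $d$.

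Let $M(\delta)$ be the maximal cardinality of a subset of $S^{d-1}$ with all distances at least $\delta$. A set $V$ is a *spherical $t$-design* if its average agrees with the $\sigma$-integral for all polynomials of degree at most $t$.

### 2.2. Variance reduction on the spherical integral

Our main result is the following.

**Theorem 2.2.1.** *Let $0\le f\le1$ vanish outside an $N$-region, and put $\mu=\int f\,d\sigma$.*

*(a) For every $V$,*
$$
\operatorname{Var}(g^V_f)\le\Big(\frac{M(\delta)}{|V|}-1\Big)\mu^2+C\,N^{1-\frac{2}{5(d-1)}}\,\frac{\mu}{|V|}.
$$

*(b) If $|V|=M(\delta)$, then*
$$
\operatorname{Var}(g^V_f)\le C\,N^{\max\{\frac2d,\ 1-\frac2{d-1}\}}\,\frac{\mu}{|V|}.
$$

*(c) If $V$ is a spherical $t$-design with $t\delta\ge\kappa>0$, then*
$$
\operatorname{Var}(g^V_f)\le C_\kappa\min\{N^{2/d},\,\delta^{-1}\}\,\frac{\mu}{|V|},
$$
*where $C_\kappa$ depends only on $d$ and $\kappa$.*

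The proof occupies Appendices A–C.

With $f=I_{\mathcal A}$, part (a) has the same hypotheses as (2). Its first term vanishes exactly when $V$ has maximal cardinality, so the selection rule of Teng, Kang and Fuh removes the leading term of the bound. Since one can always take $N\le C\delta^{1-d}$, the bounds in (b) and (c) tend to zero as $|V|\to\infty$, uniformly in $f$.

Designs as in (c) exist for all $t$, cf. Bondarenko, Radchenko and Viazovska (2015). For them $\delta^{-1}$ has order $|V|^{1/(d-1)}$. The next result shows that (c) has the correct order over the whole range of $N$.

**Theorem 2.2.2.** *There are $\kappa,c>0$, depending only on $d$, with the following property. For every large $t$ there is a spherical $t$-design $V$ with $t\delta\ge\kappa$ such that, for every $N\ge1$, some $N$-region $\mathcal A$ of positive measure satisfies*
$$
\operatorname{Var}(g^V_{\mathcal A})\ge c\min\{N^{2/d},\,\delta^{-1}\}\,\frac{\sigma(\mathcal A)}{|V|}.
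$$

The proof is in Appendix D. Thus a well-separated design can be worse than $|V|$ independent samples by a factor of order $|V|^{1/(d-1)}$, and never by more.

### 2.3. The radial integral

Let $Z$ be standard normal in $\mathbb R^d$, and let $\mathcal E$ be a Borel set. Put $f(u)=P\{ru\in\mathcal E\}$ with $r\sim\chi(d)$, so that $\mu=P\{Z\in\mathcal E\}$. If the radial integral is evaluated exactly, the estimator is $\hat p^V_*=g^V_f$. If an independent radius is drawn for each point, the resulting estimator $\hat p^V$ satisfies, by conditioning on $T$,
$$
\operatorname{Var}(\hat p^V)=\operatorname{Var}(g^V_f)+\frac1{|V|}\int f(1-f)\,d\sigma .
$$
The last term is at most $\mu/|V|$, and we obtain the following.

**Corollary 2.3.1.** *If the directions of the nonzero points of $\mathcal E$ lie in an $N$-region, then the bounds of Theorem 2.2.1 hold for both $\hat p^V_*$ and $\hat p^V$.*

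## 3. Practical implementation

We now ask how far the factor $N$ in (2) can be lowered when nothing more is known about $V$. Let $\Lambda_d(N)$ be the least number such that
$$
\operatorname{Var}(g^V_{\mathcal A})\le\frac{\Lambda_d(N)}{|V|}\sigma(\mathcal A)-\sigma^2(\mathcal A)
$$
for all $V$ and all $N$-regions. Then (2) says that $\Lambda_d(N)\le N$.

### 3.1. The linkage to sphere packing densities

Let $\Delta_{d-1}$ be the greatest density of a packing of equal balls in $\mathbb R^{d-1}$. Let $\omega(\delta)$ be the measure of a cap of Euclidean diameter $\delta<2$, smaller than a hemisphere. We use two known facts.

- A measurable subset of the sphere with diameter at most $\delta$ has measure at most $\omega(\delta)$, cf. Böröczky and Sagmeister (2020, Theorem 1.2).
- $M(\delta)\omega(\delta)\to\Delta_{d-1}$ as $\delta\to0$, cf. Borodachov, Hardin and Saff (2007, Theorem 2.2).

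Fix $\varepsilon>0$. For small $\delta$, these facts give $M(\delta)\sigma(\mathcal A)\le(\Delta_{d-1}+\varepsilon)N$. By Theorem 2.2.1(a), the factor $(\Delta_{d-1}+\varepsilon)N+o(N)$ is then admissible. For the remaining $\delta$, the factor $|V|$ is admissible, and it is bounded independently of $N$.

Conversely, take $|V|=M(\delta)$, and let $\mathcal A$ consist of $N$ disjoint caps of diameter $(1-\delta)\delta$. A variance is nonnegative, so $\Lambda_d(N)\ge|V|\sigma(\mathcal A)$. The right side tends to $\Delta_{d-1}N$ as $\delta\to0$. We have proved the following.

**Corollary 3.1.1.** *For every $d\ge3$, we have $\Lambda_d(N)\ge\Delta_{d-1}N$ and*
$$
\lim_{N\to\infty}\frac{\Lambda_d(N)}{N}=\Delta_{d-1}.
$$

For $d=3$ the optimal constant is $\pi/\sqrt{12}$. In high dimensions it is at most $2^{-(0.599+o(1))d}$, cf. Kabatiansky and Levenshtein (1978).

### 3.2. High-dimensional cases

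The constants in Theorem 2.2.1 depend on $d$, and that theorem is informative when $\delta$ is small. For large $\delta$, including the kissing configurations with $\delta=1$, the following explicit bound applies.

**Theorem 3.2.1.** *For all $d\ge3$ and $N\ge1$,*
$$
\Lambda_d(N)\le d+1+16\,d^{3/2}\,2^{-d/2}N .
$$

The proof, in Appendix E, uses the cap-counting argument of Rankin (1955). The coefficient of $N$ is below one for $d\ge22$. For $d=64$, the factor $N$ in (2) becomes $65+2^{-19}N$.

## 4. Conclusion

The optimal constant in (2) is the packing density in dimension $d-1$. Sets of maximal cardinality gain a power of $N$, and well-separated designs have worst-case factor of order $\min\{N^{2/d},|V|^{1/(d-1)}\}$.

We do not claim that the powers of $N$ in Theorem 2.2.1(a) and (b) are optimal, and we have not computed the constants there. In particular, our bounds give no numerical gain for kissing configurations in low dimensions. It would be of interest to know whether the exponent in (b) can be lowered to $2/d$ for $d\ge5$.

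## Appendix A. Preliminaries

Put
$$
m=d-1,\qquad \lambda=(d-2)/2,\qquad n=|V|,\qquad \theta=2\arcsin(\delta/2).
$$
Then $\delta\le\theta\le\pi\delta/2$ and $n\le M(\delta)\le C\theta^{-m}$. Caps $B(x,r)$ are open and have angular radius $r$. Their measure $\sigma(B_r)$ is such that $\sigma(B_r)/r^m$ is nonincreasing.

We use standard facts on spherical harmonics from Dai and Xu (2013, Chapters 1–2). Let $\mathcal H_k$ be the space of harmonics of degree $k$, with dimension $h_k\asymp(1+k)^{2\lambda}$. Let $P_k$ be the Gegenbauer polynomial of index $\lambda$ with $P_k(1)=1$, so that $|P_k|\le1$ on $[-1,1]$. The projection $H_k$ onto $\mathcal H_k$ has kernel $h_kP_k(x\cdot y)$. Define
$$
s_k=\frac1n\sum_{v,w\in V}P_k(v\cdot w)=\frac{h_k}{n}\Big\|\sum_{v\in V}P_k(v\cdot{})\Big\|_2^2\ \ge0 .
$$
Averaging over $\{y:x\cdot y=\tau\}$ acts on $\mathcal H_k$ as multiplication by $P_k(\tau)$. This gives the known identities
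$$
nE[(g_f^V)^2]=\sum_{k\ge0}s_k\|H_kf\|_2^2,\qquad n\operatorname{Var}(g_f^V)=\sum_{k\ge1}s_k\|H_kf\|_2^2. \tag{A.1}
$$

The theorem of Sogge (1986), at its critical exponent, states that
$$
\|H_kf\|_2^2\le Ck^{1-2/d}\|f\|_p^2,\qquad \frac1p=\frac12+\frac1d,\quad k\ge1. \tag{A.2}
$$

Let $\beta_rf(x)$ be the mean of $f$ on $B(x,r)$, and let $b_k(r)$ be the eigenvalue of $\beta_r$ on $\mathcal H_k$. It is an average of $P_k(\cos\alpha)$ over $\alpha\le r$. Bernstein's inequality and the bound $|P_k(\cos\alpha)|\le C(k\sin\alpha)^{-\lambda}$, cf. Szegő (1975, §7.32), give
$$
0\le1-b_k(r)\le\min\{2,k^2r^2/2\},\qquad |b_k(r)|\le C(kr)^{-1/2}\qquad(0<r\le1). \tag{A.3}
$$

Fix a smooth $\chi\ge0$, supported in $[1/2,3]$ and equal to one on $[1,2]$.

**Lemma A.1.** *For $K\ge1$, $0\le\alpha\le\pi$ and $|t|\le\pi$,*
$$
\Big|\sum_k\chi(k/K)P_k(\cos\alpha)e^{ikt}\Big|\le \frac{CK}{(1+K\sin\alpha)^{\lambda}\,\big(1+K\big||t|-\alpha\big|\big)^{d+1}} .
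$$

*Proof.* Let $S(z)=\sum_k\chi(k/K)z^k$. Summation by parts gives $|S(z)|\le C_jK(1+K|1-z|)^{-j}$ for $|z|\le1$ and every $j$. Laplace's formula is
$$
P_k(\cos\alpha)=c\int_{-1}^1(\cos\alpha+iu\sin\alpha)^k(1-u^2)^{\lambda-1}du .
$$
If $K\sin\alpha\le1$, every point $z=\cos\alpha+iu\sin\alpha$ is within $2/K$ of $e^{i\alpha}$. The claim follows, since $|1-e^{i(t\pm\alpha)}|\ge c\big||t|-\alpha\big|$.

Suppose $K\sin\alpha>1$. In the variable $z$, the formula reads
$$
P_k(\cos\alpha)=\frac{c}{i\sin^{2\lambda-1}\alpha}\int_{e^{-i\alpha}}^{e^{i\alpha}}z^k(1-ze^{i\alpha})^{\lambda-1}(1-ze^{-i\alpha})^{\lambda-1}dz .
$$
The integrand is holomorphic in the open unit disc and integrable at the endpoints. We may therefore replace the chord by the two radii $z=re^{\pm i\alpha}$. On them,
$$
\sin\alpha\le|1-re^{2i\alpha}|\le(2+K(1-r))\sin\alpha
$$
and $|1-ze^{it}|\ge\max\{1-r,\ c||t|-\alpha|\}$. Taking $j=2d+2$ bounds the sum by
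$$
\frac{CK\sin^{-\lambda}\alpha}{(1+K||t|-\alpha|)^{d+1}}\int_0^1(1-r)^{\lambda-1}(1+K(1-r))^{\lambda-d-1}dr .
$$
The last integral is at most $CK^{-\lambda}$. ∎

If $\theta$ exceeds a fixed $\theta_0=\theta_0(d)>0$, then $n\le C$, and Theorem 2.2.1 follows from $\operatorname{Var}(g_f^V)\le\mu$. In Appendices B and C we therefore assume that $\theta$ is sufficiently small.

## Appendix B. The high degrees

**Proposition B.1.** *If $f\in L^2$ vanishes outside $N$ caps of radius $\theta$, then*
$$
\sum_{k\ge1/\theta}s_k\|H_kf\|_2^2\le C\min\{N^{2/d},\theta^{-1}\}\|f\|_2^2 .
$$

We first work with one block $K\le k<2K$, where $K\ge1/\theta$. The argument starts on a circle, passes to rotations in a fixed plane, and then averages over all planes.

**Lemma B.2.** *Let $F\in L^2(\mathbb R/2\pi\mathbb Z)$ and $\hat F(k)=\int F(t)e^{-ikt}dt$. Suppose $F$ vanishes outside a union of $\nu$ arcs of length $\theta$, and also outside one arc of length at most $K\theta^2$. Then*
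$$
\sum_{K\le k<2K}s_k|\hat F(k)|^2\le C\nu^{2/d}\|F\|_2^2 .
$$

*Proof.* We first show that, if the enclosing arc has any length $\ell\in[\theta,1]$, then
$$
\sum_{K\le k<2K}s_k|\hat F(k)|^2\le C\Big(1+\nu\Big(\frac{\ell}{K\theta^2}\Big)^\lambda\Big)\|F\|_2^2. \tag{B.1}
$$
Let $\mathcal K(t)=\sum_k\chi(k/K)s_ke^{ikt}$. By Schur's test, it suffices to bound $\int_E|\mathcal K|$ by the factor in (B.1), whenever $E\subset[-\ell,\ell]$ is a union of $\nu$ intervals of length at most $\theta$.

Now $\mathcal K$ is the average over $v$ of the sum over $w$ of the expression in Lemma A.1, where $\alpha$ is the angle between $v$ and $w$. Fix $v$. The term $w=v$ contributes $O(1)$. The terms with $\alpha>2$ contribute $O(nK^{-d})=O(1)$.

For $i\ge1$, comparison of volumes shows that at most $Ci^{2\lambda}$ points have $\alpha\in[i\theta,(i+1)\theta)$. When $\alpha\le2$, each has $(1+K\sin\alpha)^{-\lambda}\le C(iK\theta)^{-\lambda}$. Since $K\theta\ge1$, their contribution to one interval of $E$, containing a point $t_0$, is at most
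$$
C\sum_{i\ge1}\Big(\frac{i}{K\theta}\Big)^\lambda\big(1+\big|i-|t_0|/\theta\big|\big)^{-d}\le C\Big(\frac{\ell}{K\theta^2}\Big)^\lambda .
$$
This proves (B.1).

Now put $Q=\nu^{2/d}$. Cut the given arc into $O(Q)$ subarcs so that each has length at most $\min\{1,K\theta^2/Q\}$, and the support within each is covered by $O(\nu/Q)$ arcs of length $\theta$. Equally spaced cuts achieve the first condition, and $O(Q)$ further cuts achieve the second.

On each subarc the factor in (B.1) is bounded. Indeed, if $K\theta^2/Q\ge\theta$, this follows from $(\nu/Q)Q^{-\lambda}=1$. Otherwise, apply (B.1) with $\nu=1$ and $\ell=\theta$. The restrictions of $F$ to the subarcs are orthogonal, and adding them by Cauchy–Schwarz costs a factor $O(Q)$. ∎

Set
$$
\epsilon=\min\{\theta,K^{-1/2}\},\qquad \ell=K\epsilon^2=\min\{K\theta^2,1\}.
$$
Note that $K\epsilon\ge1$ and $\theta\le\ell\le1$.

Let $\mathfrak g$ be the space of skew-symmetric $d\times d$ matrices, with inner product $\langle\xi,Z\rangle=\frac12\operatorname{tr}(\xi^\top Z)$ and dimension $D$. Let $\mathcal O\subset\mathfrak g$ consist of the matrices $ab^\top-ba^\top$ with $a,b$ orthonormal. It is a compact submanifold of the unit sphere of $\mathfrak g$, of dimension $2(d-2)=4\lambda$.

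For $\gamma\in\mathcal O$, choose an orthonormal basis in which
$$
x=\big(\sqrt{1-|y|^2}\cos\phi,\ \sqrt{1-|y|^2}\sin\phi,\ y\big),\qquad y\in\mathbb R^{d-2},
$$
and $e^{t\gamma}$ acts by $\phi\mapsto\phi+t$. In these coordinates $d\sigma=c\,d\phi\,dy$. Define
$$
\Omega_\gamma=\Big\{x:\frac{|y|^2}{1-|y|^2}\le\frac{16d}{(K\epsilon)^2}\Big\},\qquad
\Psi_{\gamma,k}F(x)=\frac{I_{\Omega_\gamma}(x)}{\ell}\int_0^\ell e^{-ikt}F(e^{t\gamma}x)\,dt .
$$
Each $\Psi_{\gamma,k}$ is a contraction on $L^2$.

**Lemma B.3.** *If $F$ vanishes outside $N$ caps of radius $2\theta$, then*
$$
\sum_{K\le k<2K}s_k\|H_k\Psi_{\gamma,k}F\|_2^2\le CN^{2/d}\|F\|_2^2 .
$$

*Proof.* For $x\in\Omega_\gamma$, let $\nu(x)$ count the caps met by the arc $\{e^{t\gamma}x:0\le t\le\ell\}$. Put $\nu=0$ elsewhere. Let $u(x)$ be the mean of $|F|^2$ along this arc, so that $\int u\,d\sigma=\|F\|_2^2$.

On $\Omega_\gamma$ we have $1-|y|^2\ge1/(1+16d)$. Hence each cap occupies a range of $\phi$ of length $O(\theta)$ there. Lemma B.2, applied along each arc, gives
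$$
\sum_{K\le k<2K}s_k|\Psi_{\gamma,k}F(x)|^2\le C\ell^{-1}\nu(x)^{2/d}u(x).
$$

The points $x\in\Omega_\gamma$ whose arc meets a given cap have $\phi$ in an interval of length $O(\ell)$. They have $y$ in a ball of radius $C\min\{\theta,1/(K\epsilon)\}\le C\epsilon$. Thus $\int\nu\,d\sigma\le CN\ell\epsilon^{d-2}$.

Apply (A.2), then Minkowski's inequality with $p\le2$, and then Hölder's inequality:
$$
\begin{aligned}
\sum_ks_k\|H_k\Psi_{\gamma,k}F\|_2^2
&\le CK^{1-2/d}\Big\|\Big(\sum_ks_k|\Psi_{\gamma,k}F|^2\Big)^{1/2}\Big\|_p^2\\
&\le CK^{1-2/d}\ell^{-1}\Big(\int\nu\,d\sigma\Big)^{2/d}\int u\,d\sigma\\
&\le CN^{2/d}(K\epsilon^2/\ell)^{1-2/d}\|F\|_2^2 .
\end{aligned}
$$
Finally, $K\epsilon^2/\ell=1$. ∎

Put $c_1=1/(8\sqrt{2d}+16)$. For $\xi\in\mathfrak g$, let $\Theta_\xi f(x)$ be the mean of $e^{-i\langle\xi,Z\rangle}f(e^Zx)$ over the ball $\{Z\in\mathfrak g:|Z|\le c_1\epsilon\}$. This operator enlarges supports by at most $\theta$. Plancherel's theorem on $\mathfrak g$ gives
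$$
\epsilon^D\int_{\mathfrak g}\|\Theta_\xi f\|_2^2\,d\xi=C\|f\|_2^2. \tag{B.2}
$$

Choose $c_2\in(0,1)$ so that every point within $c_2$ of $\mathcal O$ has a unique nearest point in $\mathcal O$. Let
$$
\mathcal N_k=\{\xi:\operatorname{dist}(\xi,k\mathcal O)\le c_2/\epsilon\}.
$$
For $\xi\in\mathcal N_k$, let $\gamma(\xi)$ be the point of $\mathcal O$ nearest to $\xi/k$. It is unique because $k\epsilon\ge1$. It maximizes $\langle\xi,\gamma\rangle$, so it does not depend on $k$. The volume of a tubular neighbourhood satisfies
$$
\epsilon^D\operatorname{vol}(\mathcal N_k)\ge c(K\epsilon)^{4\lambda}. \tag{B.3}
$$

**Lemma B.4.** *For $K\le k<2K$ and $f\in L^2$,*
$$
\|H_kf\|_2^2\le Cq_k(f),\qquad q_k(f):=\epsilon^D\int_{\mathcal N_k}\|H_k\Psi_{\gamma(\xi),k}\Theta_\xi f\|_2^2\,d\xi .
$$

*Proof.* Rotating $f$ amounts to conjugating $\xi$, so $q_k$ is a bounded, nonnegative, $O(d)$-invariant Hermitian form. The spaces $\mathcal H_l$ are irreducible and pairwise inequivalent. By Schur's lemma,
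$$
q_k(f)=\sum_la_l\|H_lf\|_2^2,\qquad a_l\ge0 .
$$
Taking the trace on $\mathcal H_k$ gives
$$
h_ka_k=\epsilon^D\int_{\mathcal N_k}\|H_k\Psi_{\gamma(\xi),k}\Theta_\xi H_k\|_{\rm HS}^2\,d\xi. \tag{B.4}
$$
It remains to prove that $a_k\ge c$.

Fix $\xi\in\mathcal N_k$, and write $\gamma=\gamma(\xi)$ and $\Psi=\Psi_{\gamma,k}$. Let $Y\in\mathcal H_k$ have norm one and satisfy
$$
Y(e^{t\gamma}x)=e^{ijt}Y(x),\qquad 0\le k-j\le\frac1{2\ell}. \tag{B.5}
$$
Since $1/\ell\le K$, we have $j\ge K/2$. Moreover,
$$
k(k+d-2)-j^2\le\frac{2K}{\ell}+2(d-2)K\le\frac{2d}{\epsilon^2}. \tag{B.6}
$$

We show that $\Psi$ does not annihilate $Y$. We have $\|\nabla Y\|_2^2=k(k+d-2)$ and $|\nabla Y|^2\ge j^2|Y|^2/(1-|y|^2)$. Hence
$$
\int\frac{|y|^2}{1-|y|^2}|Y|^2d\sigma\le\frac{8d}{(K\epsilon)^2},
$$
and Markov's inequality gives $\int_{\Omega_\gamma}|Y|^2d\sigma\ge1/2$. Also $|(j-k)t|\le1/2$ for $0\le t\le\ell$. It follows that $\operatorname{Re}\langle\Psi Y,Y\rangle\ge1/4$.

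Next we show that $\Theta_\xi$ almost fixes $Y$. Let $L_ZY(x)=\frac{d}{dt}Y(e^{tZ}x)|_{t=0}$. The sum of $\|L_ZY\|_2^2$ over an orthonormal basis of $\mathfrak g$ is $k(k+d-2)$, and $L_\gamma Y=ijY$. By (B.6), $\|L_ZY\|_2\le|Z|\sqrt{2d}/\epsilon$ for $Z\perp\gamma$. Since
$$
|j\gamma-\xi|\le\frac1{2\ell}+\frac{c_2}{\epsilon}\le\frac2\epsilon,
$$
every $Z\in\mathfrak g$ satisfies
$$
\|(L_Z-i\langle\xi,Z\rangle)Y\|_2\le|Z|(\sqrt{2d}+2)/\epsilon .
$$
Integrating the derivative of $e^{-it\langle\xi,Z\rangle}Y(e^{tZ}\cdot)$ over $0\le t\le1$, and averaging over $|Z|\le c_1\epsilon$, gives $\|\Theta_\xi Y-Y\|_2\le1/8$. Consequently,
$$
|\langle\Psi\Theta_\xi Y,Y\rangle|\ge1/8 .
$$

Finally we count such harmonics. Put $z=x_1+ix_2$. The homogeneous polynomials of degree $k$ and weight $j\ge0$ have the basis $z^{j+a}\bar z^ay^\beta$, with $a\ge0$ and $|\beta|=k-j-2a$. Subtracting the same count in degree $k-2$ leaves the monomials with $a=0$. So the weight-$j$ subspace of $\mathcal H_k$ has dimension $\binom{k-j+d-3}{d-3}$. The number of orthonormal $Y$ satisfying (B.5) is therefore
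$$
\binom{\lfloor1/(2\ell)\rfloor+d-2}{d-2}\ge c\ell^{-2\lambda}.
$$
By (B.3) and (B.4), $h_ka_k\ge c(K\epsilon)^{4\lambda}\ell^{-2\lambda}=cK^{2\lambda}$. Hence $a_k\ge c$. ∎

*Proof of Proposition B.1.* Multiply Lemma B.4 by $s_k$ and sum over the block. For each $\xi$ in the union of the sets $\mathcal N_k$, apply Lemma B.3 to $F=\Theta_\xi f$. Then (B.2) yields
$$
\sum_{K\le k<2K}s_k\|H_kf\|_2^2\le CN^{2/d}\|f\|_2^2. \tag{B.7}
$$

To sum the blocks $K=2^i/\theta$, $i\ge0$, put
$$
f^K=\beta_{1/(4K)}f-\beta_{C_0/K}f,
$$
where $C_0=C_0(d)$ is large and $\theta\le1/C_0$. By (A.3), the multiplier of $f\mapsto f^K$ is at least $3/8$ for $K\le k<2K$. For all $k$, it is bounded in modulus by $C\min\{(k/K)^2,(K/k)^{1/2}\}$. Thus $\sum_K\|f^K\|_2^2\le C\|f\|_2^2$.

Each $f^K$ vanishes outside $CN$ caps of radius $\theta$. Applying (B.7) to $f^K$ and summing proves the bound with $N^{2/d}$.

For the other bound, use Lemma B.2 with $K=k$ and $F(t)=e^{ikt}I_{[0,\theta]}(t)$. It gives $s_k\le C/\theta$ for every $k\ge1/\theta$. ∎

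## Appendix C. Proof of Theorem 2.2.1

We may assume $\mu>0$. Put
$$
\rho=\mu^{1/m},\qquad L=\rho/\theta,\qquad a=m(d-2)/d\ge2/3 .
$$
Then $\theta^{-m}\mu=L^m\le CN$. Since $0\le f\le1$, we have $\|f\|_2^2\le\mu$ and $\|f\|_p^2\le\mu^{1+2/d}$. The bound $\|H_kf\|_2^2\le h_k\mu^2$ and (A.2) give
$$
\|H_kf\|_2^2\le Ch_k\mu^2\min\{1,(k\rho)^{-a}\},\qquad k\ge1. \tag{C.1}
$$

Let $u_r(x)=|V\cap B(x,r)|/\sigma(B_r)$. By Parseval's identity,
$$
\sum_{k\ge1}h_ks_kb_k(r)^2=\frac1n\|u_r-n\|_2^2. \tag{C.2}
$$
For $r=\theta/2$ the caps about the points of $V$ are disjoint, so $\|u_r\|_2^2=n/\sigma(B_r)$. With (A.3), this gives
$$
\sum_{1\le k<1/\theta}h_ks_k\le C\theta^{-m}. \tag{C.3}
$$

We also need a standard exchange argument. Let $B$ be any set, let $B^\theta$ be its open $\theta$-neighbourhood, and let $V^*$ attain $M=M(\delta)$. The set $(TV^*\setminus B^\theta)\cup(V\cap B)$ has all distances at least $\delta$, so it has at most $M$ points. Hence $|V\cap B|\le|TV^*\cap B^\theta|$. Averaging over $T$ gives
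$$
|V\cap B|\le M\sigma(B^\theta),\qquad\text{and in particular}\qquad u_r\le M(1+\theta/r)^m. \tag{C.4}
$$

*Part (a).* Note that $2/d\le1-2/(5m)$. If $L\le1$, then (C.1) and (C.3) bound the terms $1\le k<1/\theta$ of (A.1) by $C\mu L^m\le C\mu$. Proposition B.1 handles the other terms, and the claim follows because $M\ge n$.

Suppose $L>1$, and put $r=\theta L^{2/5}\le1$. In the first identity of (A.1), split $1=b_k(r)+(1-b_k(r))$. By (C.4),
$$
\sum_w\beta_rf(Tw)=\int f(x)u_r(T^{-1}x)\,d\sigma(x)\le\mu M(1+L^{-2/5})^m .
$$
Since $f\ge0$, it follows that
$$
\sum_{k\ge0}s_kb_k(r)\|H_kf\|_2^2=\frac1nE\Big[\sum_vf(Tv)\sum_w\beta_rf(Tw)\Big]\le M\mu^2+C\mu L^{m-2/5}.
$$

By (A.3), $0\le1-b_k(r)\le2(kr)^{2/3}$, and this quantity vanishes at $k=0$. The minimum in (C.1) is at most $(k\rho)^{-2/3}$. Hence (C.3) gives
$$
\sum_{1\le k<1/\theta}s_k(1-b_k(r))\|H_kf\|_2^2\le C\theta^{-m}\mu^2(r/\rho)^{2/3}=C\mu L^{m-2/5}.
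$$
The terms with $k\ge1/\theta$ contribute at most $CN^{2/d}\mu$ by Proposition B.1. Therefore
$$
nE[(g_f^V)^2]\le M\mu^2+CN^{1-2/(5m)}\mu,
$$
which is (a).

*Part (b).* Now $n=M$. Applying (C.4) to the complement of a cap gives $u_r\ge n(1-\theta/r)^m$ for $r>\theta$. Thus $|u_r-n|\le Cn\theta/r$ for $r\ge\theta/2$. Take $r=1/(2K)$ in (C.2), where $1\le K<1/\theta$ is a power of two. We obtain
$$
\sum_{K\le k<2K}h_ks_k\le Cn(K\theta)^2 .
$$
By (C.1), the terms $1\le k<1/\theta$ of (A.1) total at most
$$
C\mu L^m\sum_K(K\theta)^2\min\{1,(K\rho)^{-a}\}.
$$
For $d=3,4$ we have $a<2$, and this is at most $C\mu L^{m-a}\le C\mu N^{2/d}$. For $d\ge5$ we have $a>2$, and it is at most $C\mu L^{m-2}\le C\mu N^{1-2/m}$. Proposition B.1 completes the proof of (b).

*Part (c).* Here $s_k=0$ for $1\le k\le t$, and $t\ge\kappa/\theta$. By (C.1) and (C.3), the terms $t<k<1/\theta$ total at most
$$
C\mu L^m(\kappa L)^{-a}\le C_\kappa\mu N^{2/d}.
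$$
For these $k$, (C.3) also gives $s_k\le C\theta^{-m}/h_k\le C_\kappa/\theta$. So the same terms total at most $C_\kappa\mu/\theta$. Proposition B.1 again completes the proof. ∎

## Appendix D. Proof of Theorem 2.2.2

We use the following special case of Dai and Feng (2019, Theorem 1.1). Let $\varpi$ be a probability density on the sphere with $1/2\le\varpi\le3/2$. For every $k\ge1$ there is a set $V$ of $n=\lceil Ck^m\rceil$ points, with $d_{\min}(V)\ge c/k$, such that
$$
\frac1n\sum_{v\in V}P(v)=\int P\varpi\,d\sigma
$$
for all polynomials $P$ of degree at most $k$. The constants are uniform, since the doubling constant and the supremum of $\varpi$ are bounded in terms of $d$.

*The design.* Put $k=2t+1$ and $W(x)=P_k(x_1)$. Then $\|W\|_2^2=1/h_k$. Darboux's asymptotic formula, cf. Szegő (1975, Theorem 8.21.8), gives $\|W\|_1\ge ck^{-\lambda}$ for large $k$.

Fix a smooth function $\zeta$ equal to one on $[0,1]$ and zero on $[2,\infty)$. The operators $\Phi_t=\sum_l\zeta(l/t)H_l$ are uniformly bounded on $L^\infty$, cf. Dai and Xu (2013, §2.6). So for a small $c_3>0$,
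$$
\varpi=1+c_3(I-\Phi_t)\operatorname{sgn}W
$$
takes values in $[1/2,3/2]$. The function $\varpi-1$ is orthogonal to all polynomials of degree at most $t$, and $\int W\varpi\,d\sigma=c_3\|W\|_1$.

The corresponding set $V$ is therefore a $t$-design. It has $\delta\asymp1/k$, where the upper bound follows from $n\le C\delta^{-m}$. By the reproducing property and Cauchy–Schwarz, $(\sum_vW(v))^2\le ns_k$. Hence
$$
s_k\ge nc_3^2\|W\|_1^2\ge ck. \tag{D.1}
$$

*The region.* Put $R=\min\{N^{2/d},k\}$, and use the coordinates $(\phi,y)$ of Appendix B for the first two axes. For a small $\eta=\eta(d)>0$, define
$$
\mathcal A=\big\{0\le k\phi\le\eta R,\ \ \operatorname{dist}(k\phi,2\pi\mathbb Z)\le\eta,\ \ k|y|\le\eta\sqrt R\big\}.
$$
Then $\sigma(\mathcal A)\ge cR^{1+\lambda}k^{-m}$. The set is covered by
$$
\lceil R/4\rceil\,\lceil\sqrt R/2\rceil^{d-2}\le R^{d/2}\le N
$$
coordinate boxes of side $4\eta/k$. For small $\eta$ these have diameter less than $\delta$, so $\mathcal A$ is an $N$-region.

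Let $Y(x)$ be the mean of $(x_1+i\,e\cdot x)^k$ over the unit vectors $e\perp e_1$ with $|e-e_2|\le R^{-1/2}$. Each of these polynomials is harmonic, so $Y\in\mathcal H_k$. For $x\in\mathcal A$,
$$
|x_1+i\,e\cdot x-e^{i\phi}|\le|y|^2+\frac{|x_2|}{2R}+\frac{|y|}{\sqrt R}\le\frac{3\eta}{k}.
$$
Thus $\operatorname{Re}Y\ge1/2$ on $\mathcal A$ when $\eta$ is small.

Wick's formula for Gaussian moments, written in polar coordinates, gives
$$
\big\langle(x_1+i\,e\cdot x)^k,(x_1+i\,\tilde e\cdot x)^k\big\rangle=\Big(1-\frac{|e-\tilde e|^2}{4}\Big)^k\int(1-|y|^2)^kd\sigma .
$$
The integral is at most $Ck^{-\lambda}$. The mean of the first factor over $\tilde e$ is at most $C(R/k)^\lambda$. Therefore $\|Y\|_2^2\le CR^\lambda k^{-2\lambda}$, and
$$
\|H_kI_{\mathcal A}\|_2^2\ge\frac{\sigma^2(\mathcal A)}{4\|Y\|_2^2}\ge c\,\frac Rk\,\sigma(\mathcal A).
$$
With (A.1) and (D.1), this gives $n\operatorname{Var}(g^V_{\mathcal A})\ge cR\,\sigma(\mathcal A)$. ∎

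## Appendix E. Proof of Theorem 3.2.1

Let $X=|TV\cap\mathcal A|$. Since $E[X^2]=\sum_vE\big[I_{\mathcal A}(Tv)\,E[X\mid Tv]\big]$, it suffices to bound $E[X\mid Tv=x]$ by the stated factor. All probabilities below are conditional on $Tv=x$.

If $\delta>\sqrt2$, the points of $V$ have pairwise negative inner products, so $X\le d+1$. Otherwise, decrease $\delta$ slightly, keeping it above the diameters of the pieces, so that $q=1-\delta^2/2\in(0,1)$. Put $b=\delta/\sqrt2=\sqrt{1-q}$.

For a unit vector $u$, the cap $\{z:z\cdot u>\sqrt q\}$ contains at most $d$ points of $TV$. Indeed, their projections on $u^\perp$ have pairwise negative inner products. Since also $q<\sqrt q$, at most $d+1$ points $w$ have $|v\cdot w|>\sqrt q$. These account for the term $d+1$.

For each other $w$, write
$$
v\cdot w=h_w=\sqrt q\cos\psi_w,\quad \psi_w\in[0,\pi],\qquad r_w=\sqrt{1-h_w^2}\ge b .
$$
The point $Tw$ is uniform on the parallel $\{z:z\cdot x=h_w\}$, a sphere of radius $r_w$.

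Let $\tau(s)$ be the normalized measure of a cap of angular radius $\arcsin s$ on $S^{d-2}$. It is proportional to $\int_0^su^{d-3}(1-u^2)^{-1/2}du$, so $\tau(s)/s^{d-2}$ is increasing. Fix one piece $\mathcal A_i$. The isodiametric inequality of §3.1, which is elementary on a circle, gives
$$
P\{Tw\in\mathcal A_i\}\le\tau\big(\delta/(2r_w)\big). \tag{E.1}
$$

Consider the grid $\pi/2+(b/\sqrt{qd})\mathbb Z$. For each grid point $\psi\in(0,\pi)$, fix a unit vector $u_\psi$ with $u_\psi\cdot x=\cos\psi$. Assign to $w$ the first grid point $\psi$ strictly beyond $\psi_w$ in the direction of $\pi/2$. If $\psi_w=\pi/2$, take $\psi=\pi/2$. Then
$$
|\cos\psi_w-\cos\psi|\le\frac{b\sin\psi}{\sqrt{qd}} .
$$
The cap $\{z\cdot u_\psi>\sqrt q\}$ cuts the parallel in a cap of angular radius $\varphi$, where $\cos\varphi=(\sqrt q-h_w\cos\psi)/(r_w\sin\psi)$. Expanding gives
$$
r_w^2\sin^2\varphi=b^2-q\,\frac{(\cos\psi_w-\cos\psi)^2}{\sin^2\psi}\ge b^2\Big(1-\frac1d\Big).
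$$
Together with (E.1) and the monotonicity of $\tau(s)/s^{d-2}$, this yields
$$
P\{Tw\in\mathcal A_i\}\le\big(2(1-1/d)\big)^{-(d-2)/2}\tau(\sin\varphi)\le2\sqrt e\,2^{-d/2}\,P\{Tw\cdot u_\psi>\sqrt q\}. \tag{E.2}
$$
For a fixed $\psi$, the probabilities on the right sum over $w$ to at most $d$.

It remains to count the grid points needed. If the parallels of $w$ and $w'$ both meet $\mathcal A_i$, then $(h_w-h_{w'})^2+(r_w-r_{w'})^2\le\delta^2$. By concavity of $r\mapsto\sqrt{r^2-b^2}$,
$$
\Big|\sqrt{r_w^2-b^2}-\sqrt{r_{w'}^2-b^2}\Big|^2\le(r_w-r_{w'})^2+2b|r_w-r_{w'}| .
$$
Now $\sqrt q(\cos\psi_w,\sin\psi_w)=(h_w,\sqrt{r_w^2-b^2})$. The two corresponding points are therefore at distance at most $(\delta^2+2b\delta)^{1/2}<2.2b$. Comparing arc and chord gives $\sqrt q\,|\psi_w-\psi_{w'}|<3.5b$.

Hence at most $3.5\sqrt d+2$ grid points are needed for $\mathcal A_i$. Summing (E.2), the contribution of this piece is at most
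$$
2\sqrt e\,d\,(3.5\sqrt d+2)\,2^{-d/2}\le16\,d^{3/2}2^{-d/2}.
$$
Summing over the $N$ pieces completes the proof. ∎
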